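# A Constant Number of Neighbors Suffices for Laplacian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-neighbors (kN) sparsifier of Sadhanala, Wang and Tibshirani lets each node of a graph keep $k$ random edges. It matched spectral sparsification in their experiments, and they left an explanation open. We prove that, with suitably chosen weights, it is a spectral approximation in mean square on every graph and for every $k\ge2$. For edge weights at most 1 and tuning parameter $\lambda$, the error is $O((1+\lambda)/k)$, with no dependence on the size, degrees or expansion of the graph. When inverse degrees approximate effective resistances, $k$ need only grow like $\log\lambda$. This gives stability bounds for all strongly convex losses, and risk bounds for Gaussian smoothing. We also prove matching lower bounds, both for the sampler and for arbitrary adaptive algorithms.

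## 1 INTRODUCTION

We ask how much of a graph must be read in order to smooth data over it. Let $G=(V,E,w)$ be a simple undirected graph with $n$ nodes, none isolated, and $m$ edges. For $e=(u,v)$ put $b_e=\chi_u-\chi_v$, where $\chi_u$ is a standard basis vector. Write $W_u=\sum_v w_{uv}$ for the weighted degree and $L=\sum_e w_eb_eb_e^T$ for the Laplacian. Given a convex loss $f$ and $\lambda>0$, the Laplacian-regularized estimate $\hat\beta$ solves

$$\min_{\beta\in\mathbb R^n}\ f(\beta)+\lambda\beta^TL\beta. \tag{1}$$

The scale of the weights can be absorbed into $\lambda$, so **we take $0<w_e\le1$ throughout**. The letters $C,c$ denote positive absolute constants.

### 1.1 Computational Considerations

For the Gaussian loss $f(\beta)=\|y-\beta\|_2^2$, the solution is $\hat\beta=Sy$, where $S=(I+\lambda L)^{-1}$. Fast linear solvers [4] read all $m$ edges. Sampling edges by effective resistance [12] leaves $O(n\log n/\epsilon^2)$ of them, but finding the sampling probabilities is no easier than the original problem.

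### 1.2 Local Sampling Before Smoothing

Sadhanala, Wang and Tibshirani [11] proposed a much cheaper sampler. We use their draws, with one change to the weights.

- **kN sparsifier:** each node $u$ makes $k$ independent draws, choosing the edge $(u,v)$ with probability $w_{uv}/W_u$. Each draw of $e=(u,v)$ adds weight $\omega_e/k$ to that edge, where
$$\omega_e=(1/W_u+1/W_v)^{-1}.$$

An edge is drawn $kw_e/\omega_e$ times on average, so the resulting Laplacian $\tilde L$ has mean $L$. These weights are the balance heuristic of importance sampling [13]. They agree with the weights of [11] on regular graphs, and Section 4.1 treats the original weights in general.

Our question is how large $k$ must be for the solution $\hat\theta$ of

$$\min_{\beta\in\mathbb R^n}\ f(\beta)+\lambda\beta^T\tilde L\beta \tag{2}$$

to be close to $\hat\beta$. The analysis in [11] controls $x^T\tilde Lx$ at one fixed, incoherent $x$, which gives no bound on $\hat\theta$. Its authors expected the incoherence condition to be unnecessary. They credited the sampler's success to the fact that $1/W_u+1/W_v$ often approximates the effective resistance [14].

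### 1.3 Two Illustrative Examples

On the complete graph with $\lambda=1$, the Gaussian estimate has variance $O(\sigma^2/n)$ per node, where $\sigma^2$ is the noise variance. Drawing $nk$ edges independently by exact effective resistance isolates about a fraction $e^{-2k}$ of the nodes. For fixed $k$, the variance per node is then of order $\sigma^2$. Our results show that kN sampling retains the rate $O(\sigma^2/n)$ already at $k=2$. Its resemblance to resistance sampling therefore cannot be the whole explanation.

Now join two large cliques by one edge. For fixed $k$ the sampler almost always misses this edge, and $\hat\theta$ cannot pool the cliques however large $\lambda$ is. A guarantee for all graphs must therefore depend on $\lambda$.

### 1.4 Summary of Results

- For every graph and every $k\ge2$, the kN sparsifier is a spectral approximation in mean square, with an error free of $n$ (Theorem 1).
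- The solutions of (1) and (2) are close for every strongly convex loss, and along the entire Gaussian regularization path (Theorem 2).
- For $k\ge4$ and every $\lambda$, the usual risk bound is preserved up to a factor $1+O(1/k)$ and an additive term of order $\sigma^2\sum_u1/W_u$ (Theorem 3).
- Each term in Theorem 1 is necessary, as is the condition $k\ge2$ (Theorem 4). For $\lambda\ge1$ the sampler uses the optimal order of queries. No algorithm that makes $o(m)$ queries avoids the additive risk term (Theorem 5).

## 2 SPECTRAL APPROXIMATION IN MEAN SQUARE

### 2.1 Review: Sparsifiers and Neighbor Sampling

Laplacians $L,\tilde L$ are $(1+\epsilon)$ *spectrally similar* if $L/(1+\epsilon)\preceq\tilde L\preceq(1+\epsilon)L$. A global construction achieves this with $O(n/\epsilon^2)$ edges [1]. Calandriello et al. [2] sharpened the stability bounds of [11] and allowed an additive ridge error. Their method requires linear solves and logarithmic oversampling. They describe kN sampling as needing, in general, a $k$ that scales with the coherence of $L$, which can be of order $n$.

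Lee [9] sampled by inverse degrees, after adding an expander to the graph, and obtained additive spectral approximations with polylogarithmically many samples per node. Expected inverses of sampled matrices have been studied when a fixed preconditioner is included in the sample [5], and under the name of inversion bias [6].

Without weights, the kN graph is the random $k$-out subgraph. For $k\ge2$ it has $O(n/d_{\min})$ components [7]. It also leaves $O(n/k)$ edges between components in expectation, as conjectured by Holm et al. [8] and recently proved by Chen and Chen [3]. These results concern connectivity. To our knowledge, no bound on the resolvent or resistances of this subgraph was known for general graphs and constant $k$.

### 2.2 A Dimension-Free Bound

Put $Z=\tilde L-L$ and $\tilde S=(I+\lambda\tilde L)^{-1}$. Let $\delta_k=\delta_k(\lambda)$ be the least $\delta$ such that

$$\lambda\,\mathbb E[Z\tilde SZ]\preceq\delta L. \tag{3}$$

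Without the expectation, (3) holds for all $\lambda$ with $\delta=\epsilon^2/(1+\epsilon)$ exactly when $L,\tilde L$ are $(1+\epsilon)$ spectrally similar. Thus $\delta$ plays the role of $\epsilon^2$. Since $\mathbb EZ=0$, condition (3) is equivalent to

$$S\preceq\mathbb E\tilde S\preceq S+\delta S(I-S). \tag{4}$$

Let $R_e=\lambda b_e^TSb_e$ be the regularized effective resistance. Let $\kappa$ be the least number, at least 1, such that

$$\sum_e(\omega_eR_e)\,w_eb_eb_e^T\preceq\kappa L. \tag{5}$$

Here $\omega_eR_e$ is the ratio of $R_e$ to its proxy $1/W_u+1/W_v$.

**Theorem 1.** *For every graph, every $\lambda>0$ and every $k\ge2$,*

$$\delta_k\le\frac Ck\Big(\kappa+\lambda e^{-ck/\kappa}\Big). \tag{6}$$

*Moreover $\kappa\le1+\lambda$, so on every graph*

$$\delta_k\le C(1+\lambda)/k. \tag{7}$$

All proofs appear in the supplement that follows the references.

**Remark 1.** For bounded $\lambda$, accuracy $\delta=\epsilon^2$ takes $O(n/\epsilon^2)$ edges. This is the size achieved in [1], obtained here from one round of independent local draws.

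**Remark 2.** For $\delta\le1$, it suffices that $k\ge C\kappa\,(1/\delta+\log(2+\lambda/\kappa))$. If the proxy of [14] is accurate within a constant factor, then $\kappa=O(1)$ for all $\lambda$. This holds, for instance, when the normalized spectral gap is bounded below.

**Remark 3.** The expectation in (3) cannot be dropped. On the complete graph with fixed $k$, the largest sampled degree diverges, so $L$ and $\tilde L$ are not spectrally similar with any fixed constant.

**Remark 4.** The main step is Lemma 1 in the supplement. Join every node to a ground by a unit conductance. Then two draws per node already give each $u$ an expected resistance to ground of $O(1/W_u)$, however irregular the graph is.

### 2.3 Stability Bounds for Convex Losses

The loss below is independent of the draws. It may take the value $+\infty$, so convex constraints are allowed.

**Theorem 2.** *Let $\hat\beta,\hat\theta$ solve (1), (2).*

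*(a) If $f$ is closed and proper, and $f-\mu\|\cdot\|_2^2$ is convex for some $\mu>0$, then*

$$\mathbb E\|\hat\theta-\hat\beta\|_2^2\le\delta_k(\lambda/\mu)\,\frac\lambda\mu\,\hat\beta^TL\hat\beta .$$

*(b) For the Gaussian loss and any $\Lambda>0$,*

$$\mathbb E\sup_{0<\lambda\le\Lambda}\|\hat\theta_\lambda-\hat\beta_\lambda\|_2^2\le2\delta_k(\Lambda)\min_\beta\big\{\|y-\beta\|_2^2+\Lambda\beta^TL\beta\big\}.$$

**Remark 5.** For a spectral sparsifier and the Gaussian loss, [11, Theorem 1(b)] gives the bound $2(1+2\epsilon)\lambda\hat\beta^TL\hat\beta$. Part (a) bounds the expected error of kN sampling by the same penalty, times a factor of order $1/k$. It also covers the other settings of [11]. For the logistic loss with probabilities constrained to $[\eta,1-\eta]$, take $\mu=\eta(1-\eta)/2$. For missing data and regression, $\mu$ is the ridge parameter. Part (b) allows $\lambda$ to be tuned after the sparse graph has been drawn.

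### 2.4 Risk Bounds for Gaussian Smoothing

Let $y$ have mean $\beta^*$ and covariance $\sigma^2I$. The usual bias and variance bound for the dense estimate is

$$\mathbb E\|\hat\beta-\beta^*\|_2^2\le\mathcal R_\lambda:=\frac\lambda4\,\beta^{*T}L\beta^*+\sigma^2\operatorname{tr}S^2. \tag{8}$$

Theorem 2 alone does not preserve this bound. The noise contributes $\sigma^2\operatorname{tr}S(I-S)$ to the penalty, which can far exceed $\sigma^2\operatorname{tr}S^2$. The next result works at the scale of (8). Put $h=\sum_u1/W_u$.

**Theorem 3.** *Let $k\ge4$ and $\delta=\delta_{\lfloor k/2\rfloor}(\lambda)$. The following hold for every graph and every $\lambda>0$.*

*(a)* $\ \mathbb E\|\hat\theta-\hat\beta\|_2^2\le(25\delta+9\delta^2)\,\mathcal R_\lambda$.

*(b)* $\ \mathbb E\|\hat\theta-\beta^*\|_2^2\le(1+C/k)\big(\mathcal R_\lambda+2\sigma^2h\,\mathbf 1\{\lambda>1\}\big)$.

**Remark 6.** In part (b), $k$ depends on neither $G$ nor $\lambda$. On an unweighted graph, the term $2\sigma^2h$ amounts to at most $2\sigma^2/d_{\min}$ per node. It is smallest on dense graphs, where sparsification matters most.

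### 2.5 Computational Analysis

An unweighted graph stored in adjacency arrays can be sampled in $O(nk)$ time. By [4], each Gaussian problem (2) then takes $\tilde O(nk\sqrt{\log n})$ time at fixed precision. Neither cost involves $m$.

For the Gaussian loss at a single $\lambda$, the random forest estimator of Pilavcı et al. [10] is a relevant comparison. An average over $N$ forests has mean squared error $\lambda\hat\beta^TL\hat\beta/N$. Their running time formula, combined with (10) below, gives $O(n(1+\lambda))$ expected steps per forest. Adaptive random walks thus already attain the worst-case query count of (7) for that task. The kN sampler attains it nonadaptively, and returns a graph that can be reused across losses and tuning parameters.

## 3 LOWER BOUNDS

### 3.1 Sharpness for the kN Sampler

**Theorem 4.**

*(a) On the complete graph, $\delta_1(1)\to\infty$ as $n\to\infty$.*

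*(b) On every graph and for every $\lambda$, $\ \liminf_{k\to\infty}k\delta_k\ge\kappa-1$.*

*(c) For $1\le t\le\lambda$ and every $k$, the supremum of $\delta_k$ over graphs with $\kappa\le t+1$ is at least $(t+\lambda e^{-k/t})/(6k)$.*

So two draws is the exact threshold, $\kappa$ is the right parameter on each individual graph, and the form of (6) is optimal up to $C$ and $c$.

### 3.2 Limits for Arbitrary Algorithms

Consider randomized algorithms for the Gaussian loss on unweighted graphs. They know $y$, $\lambda$ and all degrees. A *query* asks for the $i$th neighbor of a node, and queries may be adaptive.

**Theorem 5.**

*(a) Let $\lambda\ge1$ and $0<\delta\le c$, and let $n\ge2\lambda/\delta$ be even. An algorithm whose output satisfies $\mathbb E\|\hat\theta-\hat\beta\|_2^2\le\delta\lambda\hat\beta^TL\hat\beta$ for all $n$-node graphs and all $y$ needs at least $cn\lambda/\delta$ queries in the worst case.*

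*(b) For all $N\ge4$ and $r\ge1$, there is a distribution over pairs $(G,\beta^*)$, with $G$ an $(N-1)$-regular graph on $2rN$ nodes, such that $\lim_{\lambda\to\infty}\mathcal R_\lambda=2\sigma^2$ for every pair. Yet under Gaussian noise, every estimator making at most $cm$ queries has average risk at least $c\sigma^2h$.*

**Remark 7.** Part (a) matches (7) and Theorem 2(a). By part (b), the additive term in Theorem 3(b), reached with $4n$ queries, cannot be improved in the worst case without reading a constant fraction of the graph.

## 4 EXTENSIONS

### 4.1 The Original Weights

In [11], a node with at most $k$ neighbors keeps all its edges. This amounts to replacing its draws by their expectation, and Theorems 1 to 3 remain valid under that rule. Also, a draw by $u$ receives weight $W_u/(2k)$ there. Let $\delta_k^\circ$ denote the constant in (3) for those weights.

**Corollary 1.** *For the sampler exactly as defined in [11], $\delta_k^\circ\le1+2\delta_k$. Theorem 2 holds with $\delta_k^\circ$, and Theorem 3(b) holds with an extra factor of 4.*

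The constant term cannot be removed. On a star with fixed $k$ and $n\to\infty$, two given leaves $u,v$ are missed by the center with probability tending to 1. Their edges then have weight $1/2$. Testing (3) on $\chi_u-\chi_v$ gives $\liminf\delta_k^\circ\ge\lambda/(4+2\lambda)$.

### 4.2 Cartesian Products

**Corollary 2.** *For any graph $H$, the pair $G\times H$, $\tilde G\times H$ satisfies (3) with the constant $\delta_k$ of $G$, where $\tilde G$ is the kN graph. Hence Theorem 2 applies to the product.*

In particular, one kN sample serves all time points of a space-time problem.

## 5 DISCUSSION

The kN sampler succeeds for two reasons. Inverse degrees bound regularized resistances within a factor $1+\lambda$ on every graph. In addition, giving each node its own draws removes the logarithmic oversampling that independent edge sampling needs.

The guarantees hold in expectation, and the risk comparison is with the bound (8) rather than the exact risk at each $\beta^*$. The constants from our proofs are large and have not been optimized. We do not know whether Theorem 3 extends to $k=2,3$.

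## SUPPLEMENTARY MATERIAL

### A.1 Preliminaries

For any Laplacian $L'$, the matrix $(I+L')^{-1}$ has nonnegative entries and unit row sums. For positive definite $M$, we have $x^TM^{-1}x=\max_\phi(x^T\phi)^2/\phi^TM\phi$. By Cauchy–Schwarz, positive definite $M,N$ therefore satisfy

$$(x+z)^T(M+N)^{-1}(x+z)\le x^TM^{-1}x+z^TN^{-1}z. \tag{9}$$

**Monotonicity.** We write $\tilde L_k,\tilde S_k$ when $k$ matters. The identity $\tilde S=S-\lambda SZS+\lambda^2SZ\tilde SZS$ shows that (3) and (4) are equivalent. Since $\lambda\tilde S$ increases with $\lambda$, the constant $\delta_k(\lambda)$ is nondecreasing in $\lambda$.

The matrix $\tilde L_{k+1}$ is an average of $k+1$ matrices distributed as $\tilde L_k$. Matrix inversion is operator convex, so $\mathbb E\tilde S_k$ and $\delta_k$ are nonincreasing in $k$. For the same reason, neither increases when some nodes replace their draws by their expectation.

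**The bound on $\kappa$.** Fix $u$ and put $p_v=w_{uv}/W_u$. Then $\phi_u=\sum_vp_v(\phi_u-\phi_v)+p^T\phi$ and $\|p\|_2^2\le1/W_u$. Cauchy–Schwarz gives $\phi_u^2\le\frac{1+\lambda}{W_u}\phi^T(L+I/\lambda)\phi$, that is,

$$\lambda S_{uu}\le(1+\lambda)/W_u. \tag{10}$$

As $S_{uv}\ge0$, it follows that $\omega_eR_e\le1+\lambda$, and so $\kappa\le1+\lambda$.

**A variance bound.** Let $X_i$ be the rank one matrix contributed to $\tilde L_k$ by draw $i$. For a fixed vector $x$ and a set $\mathcal I$ of draws, put $z_{\mathcal I}=\sum_{i\in\mathcal I}(X_i-\mathbb EX_i)x$. If $N\succeq0$ is independent of the draws in $\mathcal I$, then

$$\mathbb E\,z_{\mathcal I}^TNz_{\mathcal I}\le\sum_{i}\mathbb E\,x^TX_i(\mathbb EN)X_ix=\frac1k\sum_ew_e\omega_e(b_e^Tx)^2\,b_e^T(\mathbb EN)b_e, \tag{11}$$

where the middle sum runs over all draws.

### A.2 Resistance to Ground

**Lemma 1.** *Let each node independently make one draw with probability $1/4$ and two draws with probability $3/4$. Give each draw of $e$ weight $\omega_e$, and let $K$ be the resulting Laplacian. There is an absolute constant $C_0$ such that*

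$$\mathbb E\,[(I+K)^{-1}]_{uu}\le C_0/W_u\quad\text{for all }u .$$

*Consequently $\mathbb E\,b_e^T(I+K)^{-1}b_e\le C_0/\omega_e$ for all $e$.*

*Proof.* For $A\subset V$, let $K^A$ be the Laplacian of the sampled graph induced on $V\setminus A$, and put $\Gamma^A=(I+K^A)^{-1}$. Adding edges can only decrease the diagonal entries of $\Gamma^A$. Define

$$\rho_j=\max\big\{W_u\,\mathbb E[\Gamma^A_{uu}\mid u\text{ makes one draw}]:\ |A|\le j,\ u\notin A\big\}.$$

We will show that

$$\rho_j\le106(j+1)+\tfrac{25}{27}\rho_{j+1}\quad\text{for all }j\ge0. \tag{12}$$

Since $\rho_j\le n$ for all $j$, iterating (12) bounds $\rho_0$ by an absolute constant, which proves the lemma.

Fix $A$ and $u$, and condition on $u$ making one draw. Put

$$U=V\setminus(A\cup\{u\}),\quad\Gamma=\Gamma^{A\cup\{u\}},\quad W=W_u,\quad w_v=w_{uv},\quad M=9(j+1).$$

Sums over $v$ run over the neighbors of $u$ in $U$. We will route a unit current out of $u$ along its own draw and along draws made into it.

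**Step 1: edges drawn into $u$.** Call $v$ *heavy* if $W_v\ge M$, and *light* otherwise. Define an event $B_v$ as follows.

- For heavy $v$: it makes two draws, one landing on $u$ and the other in $U$.
- For light $v$: its first draw lands on $u$.

Put $x_v=w_v/\mathbb P(B_v)$. For light $v$, we have $x_v=W_v<M$. For heavy $v$, a draw lands in $U$ with probability $q_v\ge1-(j+1)/W_v\ge8/9$. Then $\mathbb P(B_v)=\frac32q_vw_v/W_v$, and so $x_v\le\frac34W_v$.

Let $\mathcal F$ record, for each node of $U$, the multiset of its draws that land in $U$. It does not record how many draws the node made in total. The matrix $\Gamma$ is $\mathcal F$-measurable. Given $\mathcal F$, the events $B_v$ and the draw of $u$ are independent.

Put $z_v=x_v\mathbb P(B_v\mid\mathcal F)$. These variables are independent, with $\mathbb Ez_v=w_v$ and $0\le z_v\le M$. The upper bound is clear for light $v$. For heavy $v$, let $B_v'$ be the event that exactly one draw of $v$ lands in $U$. That draw has the same law given $B_v$ as given $B'_v$, and $\mathbb P(B_v')\ge q_v/4$. Hence $z_v=w_v\mathbf 1_{B_v'}/\mathbb P(B_v')\le9/2$.

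With $H=\frac34\rho_{j+1}+M$, we claim that

$$x_v\,\mathbb E\Gamma_{vv}\le H,\qquad x_v\,\mathbb E[z_v\Gamma_{vv}]=w_vx_v\,\mathbb E[\Gamma_{vv}\mid B_v]\le w_vH. \tag{13}$$

For light $v$, use $\Gamma_{vv}\le1$. For heavy $v$, the graph on $U$ given $B_v$ is distributed as if $v$ made one draw, conditioned to land in $U$. By monotonicity under adding edges, both $\mathbb E[\Gamma_{vv}\mid B_v]$ and $\mathbb E\Gamma_{vv}$ are at most

$$\mathbb E[\Gamma_{vv}\mid v\text{ makes one draw}]\le\rho_{j+1}/W_v.$$

This proves (13).

**Step 2: a deterministic Laplace transform bound.** Set $\alpha=9/10$ and

$$\psi(s)=\sum_vw_ve^{-sx_v},\qquad\hat\psi(s)=\sum_vz_ve^{-sx_v},\qquad\Delta=\sup_{s\ge0}\big(\alpha\psi(s)-\hat\psi(s)\big)_+ .$$

Order the nodes by increasing $x_v$. Summation by parts shows that $\Delta$ is at most the largest partial sum of the terms $\alpha w_v-z_v$, the empty sum included. For $a=1/(5M)$,

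$$\mathbb Ee^{a(\alpha w_v-z_v)}\le\exp\big(a\alpha w_v-aw_v+a^2Mw_v/2\big)=1 .$$

The maximal inequality for nonnegative supermartingales gives $\mathbb P(\Delta>t)\le e^{-at}$. So the $\mathcal F$-measurable variable $g=\Delta+2M$ has $\mathbb Eg\le7M$.

For a set $J$ of at most two nodes, put $Y_J=g+\sum_{v\notin J}x_v\mathbf 1_{B_v}$. Since $\mathbb P(B_v\mid\mathcal F)(1-e^{-sx_v})=z_v\int_0^se^{-tx_v}dt$, we have

$$\mathbb E[e^{-sY_J}\mid\mathcal F]\le\exp\Big(-\int_0^s\big(g+\hat\psi(t)-2M\big)dt\Big)\le F(s):=\exp\Big(-\alpha\int_0^s\psi(t)\,dt\Big). \tag{14}$$

Now $F'=-\alpha\psi F$ and $F''=(\alpha^2\psi^2+\alpha|\psi'|)F$. Also $\int_0^RsF''ds=RF'(R)-F(R)+1\le1$ for all $R$. Therefore

$$\int_0^\infty\psi F\,ds\le\frac1\alpha,\qquad\int_0^\infty s(\psi^2+|\psi'|)F\,ds\le\frac1{\alpha^2}. \tag{15}$$

**Step 3: routing the current.** Let $v_0$ be the node drawn by $u$. With probability at most $j/W$ it lies in $A$, and we then use $\Gamma^A_{uu}\le1$.

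Suppose $v_0\in U$. Let $v_1,v_2,\dots$ be the nodes for which $B_v$ occurs; one of them may equal $v_0$. Put

$$T=g+\sum_{i\ge0}x_{v_i},\qquad\xi=\sum_{i\ge0}x_{v_i}\chi_{v_i}.$$

Every vector $\phi$ satisfies $T\phi_u=g\phi_u+\sum_ix_{v_i}(\phi_u-\phi_{v_i})+\xi^T\phi_U$. The edges $(u,v_i)$ come from distinct draws, so Cauchy–Schwarz gives

$$T^2\phi_u^2\le\Big(g^2+\sum_i\frac{x_{v_i}^2}{\omega_{uv_i}}+\xi^T\Gamma\xi\Big)\,\phi^T(I+K^A)\phi .$$

As $x_v\le W_v$, the middle sum is at most $T^2/W+T$. Hence

$$\Gamma^A_{uu}\le\frac1W+\frac{1+g}T+\frac{\xi^T\Gamma\xi}{T^2}. \tag{16}$$

**Step 4: taking expectations.** Write $\mathbb E'[X]=\mathbb E[X\mathbf 1\{v_0\in U\}\mid\mathcal F]$, so that $\mathbb E'e^{-sx_{v_0}}=\psi(s)/W$. From $1/T=\int_0^\infty e^{-sT}ds$, (14) and (15), we get $\mathbb E'[1/T]\le1/(\alpha W)$.

Next expand $\xi^T\Gamma\xi$ over pairs of indices. There are four types: $(0,0)$; $(i,i)$ with $i\ge1$; $(0,i)$ or $(i,0)$ with $i\ge1$; and $(i,i')$ with distinct $i,i'\ge1$. Each term involves at most two of the events $B_v$, and we apply (14) to the remaining events. Listing the four types in this order gives

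$$\mathbb E'[\xi^T\Gamma\xi\,e^{-sT}]\le\frac{F}{W}\Big(\sum_vw_vx_v^2e^{-sx_v}\Gamma_{vv}+\psi\sum_vz_vx_ve^{-sx_v}\Gamma_{vv}+2M|\psi'|+M\psi\hat\psi\Big).$$

The last two terms use $\sum_{v'}\Gamma_{vv'}z_{v'}\le M$, which holds because $\Gamma$ is a stochastic matrix.

By (13) and $\mathbb E\hat\psi=\psi$, the right side has expectation at most $(H+2M)(\psi^2+|\psi'|)F/W$. Using $T^{-2}=\int_0^\infty se^{-sT}ds$ and (15), we obtain

$$\mathbb E\,\mathbb E'[\xi^T\Gamma\xi/T^2]\le\frac{H+2M}{\alpha^2W}.$$

Inserting these estimates into (16), and adding the case $v_0\in A$, yields

$$W\,\mathbb E\Gamma^A_{uu}\le j+1+\frac{1+7M}\alpha+\frac{\frac34\rho_{j+1}+3M}{\alpha^2}.$$

This implies (12). ∎

### A.3 Proof of Theorem 1

The vector $Zx$ and the matrix $\tilde S$ depend on the same draws, so we first separate them. Split the draws into $p$ classes. Then $Zx=\sum_\ell z_\ell$, where $z_\ell$ is the centered contribution of class $\ell$. Let $\tilde L^{-\ell}$ be $\tilde L$ with that class removed, and put $N_\ell=(I/\lambda+\tilde L^{-\ell})^{-1}$. Since $\lambda\tilde S\preceq N_\ell$,

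$$\lambda\,x^TZ\tilde SZx\le p\sum_{\ell=1}^pz_\ell^TN_\ell z_\ell . \tag{17}$$

Each $N_\ell$ is independent of the draws in class $\ell$, so (11) applies to each term.

**The case $k=2$.** Independently at each node, give its two draws distinct, uniformly random labels from $\{1,\dots,8\}$. Use the labels as classes. A given label appears at a given node with probability $1/4$, so $2\tilde L^{-\ell}$ is distributed as $K$ in Lemma 1. Moreover $N_\ell\preceq(2+\lambda)(I+2\tilde L^{-\ell})^{-1}$. Apply (11) conditionally on the labels, and then average over them. This gives $\delta_2\le32C_0(2+\lambda)$.

**The bound (7).** For $k=2r$ with $r\ge2$, split each node's draws into two halves. Then $\tilde L^{-\ell}$ is distributed as $\tilde L_r/2$. By monotonicity in the number of draws,

$$\mathbb EN_\ell\preceq\mathbb E(I/\lambda+\tilde L_2/2)^{-1}\preceq(4+\lambda)\,\mathbb E(I+K)^{-1}.$$

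So (11), (17) and Lemma 1 give $\delta_{2r}\le2C_0(4+\lambda)/r$. Monotonicity handles odd $k$. Thus $\delta_k\le C_1(1+\lambda)/k$ for all $k\ge2$, with $C_1$ absolute.

**The bound (6).** Let $a_k$ be the least number with $(\kappa/k)\,\mathbb E\tilde S_k\preceq a_kS$. By (4), $a_k\le\kappa(1+\delta_k)/k$. We claim that for all $k,r\ge1$,

$$\delta_{2r}\le4a_r,\qquad a_{k+r}\le\frac\kappa r(1+a_k). \tag{18}$$

For the first claim, split into halves again. Now $\mathbb EN_\ell\preceq2\lambda\mathbb E\tilde S_r\preceq(2ra_r/\kappa)\lambda S$. By (11) and (5), $\mathbb Ez_\ell^TN_\ell z_\ell\le a_rx^TLx$, and (17) gives the claim.

For the second, let $L'$ be an independent copy of $\tilde L_r$, so that

$$(k+r)(I+\lambda\tilde L_{k+r})=r(I+\lambda L')+k(I+\lambda\tilde L_k).$$

Put $\phi=Sx$ and $z=\lambda(L-L')\phi$. Then $x=(I+\lambda L')\phi+z$, and (9) gives

$$\frac{x^T\tilde S_{k+r}x}{k+r}\le\frac{\phi^T(I+\lambda L')\phi}r+\frac{z^T\tilde S_kz}k .$$

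The first term has mean $x^TSx/r$. By (11) and (5), the second has mean at most $(a_k/r)\lambda\phi^TL\phi\le(a_k/r)x^TSx$. This proves (18).

Now take $r=\lceil2\kappa\rceil\le3\kappa$ and $D=C_1(1+\lambda)/\kappa$. Then $a_r\le1+D/2$ and $a_{(i+1)r}\le(1+a_{ir})/2$. Hence $a_{ir}\le1+2^{-i}D$ for all $i\ge1$. Applying both parts of (18) once more,

$$\delta_{4ir}\le4a_{2ir}\le\frac{4\kappa}{ir}\big(2+2^{-i}D\big).$$

For $k\ge4r$, choose $i=\lfloor k/(4r)\rfloor$. Then $ir\ge k/8$ and $i\ge k/(24\kappa)$, so

$$\delta_k\le\frac{32}k\Big(2\kappa+C_1(1+\lambda)2^{-k/(24\kappa)}\Big).$$

For $2\le k<4r$, the exponential factor in (6) is bounded below, and (6) follows from (7). ∎

### A.4 Proof of Theorem 2

(a) Dividing both criteria by $\mu$, we may assume $\mu=1$. Put $d=\hat\theta-\hat\beta$. Optimality gives $-2\lambda L\hat\beta\in\partial f(\hat\beta)$ and $-2\lambda\tilde L\hat\theta\in\partial f(\hat\theta)$. Strong convexity then yields

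$$\|d\|_2^2\le\lambda d^T(L\hat\beta-\tilde L\hat\theta)=-\lambda d^T\tilde Ld-\lambda d^TZ\hat\beta .$$

By Cauchy–Schwarz,

$$\|d\|_2^2\le d^T(I+\lambda\tilde L)d\le\lambda^2\hat\beta^TZ\tilde SZ\hat\beta.$$

Take expectations and use (3).

(b) Put $D=\tilde S-S$ and $t=\log\lambda$. Then $dS/dt=-S(I-S)$, and likewise for $\tilde S$. So $dD/dt=DS-(I-\tilde S)D$. Since $\tilde S\preceq I$,

$$\frac d{dt}\|Dy\|_2^2\le\|Dy\|_2^2+\|DSy\|_2^2 .$$

As $D\to0$ when $\lambda\to0$, the supremum of $\|Dy\|_2^2$ is at most the integral of the right side over $t\le\log\Lambda$.

Apply (a) with data $y$ and with data $Sy$. The integrand then has expectation at most $2\delta_k(\Lambda)y^TS(I-S)y$. Finally, the integral of $y^TS(I-S)y$ is $y^T(I-(I+\Lambda L)^{-1})y$, which equals the stated minimum. ∎

### A.5 Proof of Theorem 3

We first show that

$$\mathbb E\|\tilde S-S\|_F^2\le(25\delta+9\delta^2)\operatorname{tr}S^2 . \tag{19}$$

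Put $T=S^{1/2}(I+\lambda\tilde L)S^{1/2}$ and $Q=T+T^{-1}-2I\succeq0$. Since $\mathbb ET=I$, (4) gives $\mathbb EQ\preceq\delta I$.

Define $T_1,Q_1$ from the kN sample formed by the first $\lfloor k/2\rfloor$ draws at each node, and $T_2,Q_2$ from the remaining draws. The two pairs are independent, and $\mathbb EQ_i\preceq\delta I$. Because $T\succeq T_i/3$,

$$T^{-1}\preceq3T_i^{-1}\preceq6I+3Q_i,\qquad i=1,2.$$

The form $\langle A,B\rangle=\operatorname{tr}(ASBS)$ is nonnegative and monotone on positive semidefinite matrices. Write $T^{-1}-I=P-N$ for the decomposition into positive and negative parts. Then

$$\|\tilde S-S\|_F^2=\langle P-N,P-N\rangle\le\langle P,P\rangle+\langle N,N\rangle .$$

Let $Q_-$ be the restriction of $Q$ to the eigenspaces where $T<1$. Checking each eigenvalue gives

$$N^2\preceq Q,\qquad P^2=Q_-T^{-1},\qquad Q_-\preceq T^{-1}.$$

In an eigenbasis of $T$, diagonal matrices satisfy $\langle A,B\rangle=\sum_{a,b}A_{aa}B_{bb}S_{ab}^2$. The inequality of arithmetic and geometric means, applied termwise, gives $\langle N,N\rangle\le\langle Q,I\rangle$ and

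$$\langle P,P\rangle\le\langle Q_-,T^{-1}\rangle\le6\langle Q,I\rangle+3\langle Q_-,Q_1\rangle\le6\langle Q,I\rangle+3\langle6I+3Q_2,Q_1\rangle .$$

Taking expectations and using the independence of $Q_1,Q_2$ proves (19).

(a) We have $\mathbb E\|\hat\theta-\hat\beta\|_2^2=\mathbb E\|(\tilde S-S)\beta^*\|_2^2+\sigma^2\mathbb E\|\tilde S-S\|_F^2$. Theorem 2(a), with data $\beta^*$, bounds the first term by $\delta\lambda\beta^{*T}L\beta^*$. The second is bounded by (19).

(b) Since $(t/(1+t))^2\le t/4$ for $t\ge0$, the squared bias given the draws is at most $(\lambda/4)\beta^{*T}\tilde L\beta^*$. This has mean $(\lambda/4)\beta^{*T}L\beta^*$. The variance given the draws is $\sigma^2\operatorname{tr}\tilde S^2$. By (4) and (19),

$$\mathbb E\operatorname{tr}\tilde S^2=\operatorname{tr}S^2+2\operatorname{tr}S(\mathbb E\tilde S-S)+\mathbb E\|\tilde S-S\|_F^2\le(1+27\delta+9\delta^2)\operatorname{tr}S^2 .$$

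For $\lambda\le1$, the factor is at most $1+C/k$ by (7). For $\lambda>1$, bound $\operatorname{tr}\tilde S^2$ by its value at $\lambda=1$. There, $\operatorname{tr}S^2\le\operatorname{tr}S\le2h$ by (10). ∎

### A.6 Proof of Theorem 4

(a) Here $\operatorname{tr}S<2$, whereas $\operatorname{tr}\tilde S$ is at least the number of components. For $k=1$ this is the number of cycles of the random map defined by the draws. Its mean is

$$\sum_{j=2}^n\frac{n(n-1)\cdots(n-j+1)}{j(n-1)^j}.$$

The $j$th term tends to $1/j$, so the sum diverges. Now use (4).

(b) Let $L_u$ be the expected contribution of node $u$ to $\tilde L$, so that $\sum_uL_u=L$. By independence of the draws,

$$k\lambda\,\mathbb E[ZSZ]=\sum_ew_e\omega_eR_eb_eb_e^T-\lambda\sum_uL_uSL_u .$$

Since $L_u\preceq(\lambda S)^{-1}$, we have $\lambda L_uSL_u\preceq L_u$. The subtracted matrix is therefore at most $L$.

On a fixed graph, $\|\tilde S-S\|\le\lambda\|Z\|$ and $\mathbb E\|Z\|^3=O(k^{-3/2})$. Hence $k\mathbb E[Z(\tilde S-S)Z]\to0$. So (5) holds with $1+\liminf k\delta_k$ in place of $\kappa$.

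(c) Suppose first that $k\ge t$. Join two unit-weight cliques of size $N$ by a perfect matching with weights $1/(2t)$. Then $\omega_e\le N/2$, and clique edges have $R_e\le2/N$.

Let $x$ equal $1$ on one clique and $-1$ on the other, so $Lx=x/t$. For a matching edge, the projection of $b_e$ onto $x$ has squared norm $2/N$. The remainder lies in the eigenspace of $L$ with eigenvalue $N+1/t$. Thus $R_e\le(2t+2)/N$, and $\kappa\le t+1$.

Put $Y=x^T\tilde Lx/x^TLx$. Cauchy–Schwarz gives $\lambda x^TZ\tilde SZx\ge(x^TZx)^2/x^T(I/\lambda+\tilde L)x$, so

$$\delta_k\ge\mathbb E\frac{(Y-1)^2}{Y+t/\lambda}.$$

As $N\to\infty$, $Y$ converges in law to $\mathrm{Poisson}(\nu)/\nu$ with $\nu=k/t\ge1$. By Fatou's lemma, it suffices to bound the right side for this limit.

The event $Y=0$ contributes $(\lambda/t)e^{-k/t}\ge(\lambda/k)e^{-k/t}$. Since $t\le\lambda$, Cauchy–Schwarz also gives the lower bound

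$$\frac{(\mathbb E(Y-1)^2)^2}{\mathbb E[(Y-1)^2(Y+1)]}=\frac1{1+2\nu}\ge\frac t{3k}.$$

The larger of these two bounds is at least $(t+\lambda e^{-k/t})/(4k)$.

If $k<t$, use the same construction with $k$ in place of $t$. The event $Y=0$ then contributes $\lambda/(ek)\ge(t+\lambda)/(6k)$. ∎

### A.7 Proof of Theorem 5

(a) Let $N=n/2$, and let $X$ be the adjacency matrix of a graph on $\{1,\dots,N\}$. Build $G$ on the nodes $(i,\pm)$. For $i\ne i'$, join $(i,s)$ to $(i',s)$ if $X_{ii'}=0$, and to $(i',-s)$ otherwise. Then $G$ is $(N-1)$-regular. With neighbors listed by their first coordinate, a query reveals one entry of $X$.

Take $y_{(i,\pm)}=\pm1$. Restricting $L$ to vectors of the form $(v,-v)$ gives

$$\Phi:=\frac{y^T\hat\beta}n=\frac1N\mathbf 1^T\big(I+\lambda(NI-\mathbf 1\mathbf 1^T+2X)\big)^{-1}\mathbf 1 .$$

Under hypothesis $j\in\{0,1\}$, let the entries of $X$ above the diagonal be independent Bernoulli variables with mean

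$$p_j=\frac{1+j\tau}{\lambda(N-1)},\qquad\tau=C_2\sqrt\delta.$$

Here $C_2$ is a large constant, and $\delta$ is small enough that $\tau\le1$. Put $\bar d=\mathbf 1^TX\mathbf 1/N$. Then $\lambda\bar d$ has mean $1+j\tau$ and variance at most $4\lambda/N\le4\delta$. Also $\mathbb E\|X\mathbf 1\|_2^2\le6N/\lambda$. So with probability at least $0.98$,

$$|\lambda\bar d-1-j\tau|\le20\sqrt\delta,\qquad\|X\mathbf 1\|_2^2\le600N/\lambda .$$

On this event $\|X\|\le\|X\mathbf 1\|_\infty\le N/4$, because $N\ge1/\delta$ is large. The compression to $\mathbf 1^\perp$ of the matrix inverted in $\Phi$ is then at least $(\lambda N/2)I$. Taking the Schur complement gives

$$|1/\Phi-1-2\lambda\bar d|\le8\lambda\|X\mathbf 1\|_2^2/N^2\le4800\,\delta .$$

Thus $1/\Phi=3+2j\tau+O(\sqrt\delta)$, with an implied constant independent of $C_2$.

Since $\lambda\hat\beta^TL\hat\beta=y^TS(I-S)y\le n/4$, the assumed guarantee makes $y^T\hat\theta/n$ an estimate of $\Phi$ with mean squared error at most $\delta/4$. For $C_2$ large, this estimate identifies $j$ with probability at least $0.97$.

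By the chain rule, the Kullback–Leibler divergence between the two laws of a $q$-query transcript is at most

$$q\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le2q\tau^2p_0.$$

Pinsker's inequality bounds this divergence below by a constant. Hence $q\ge cn\lambda/\delta$.

(b) Take $r$ blocks. Block $\ell$ consists of two cliques $(\ell,+)$ and $(\ell,-)$, each on a copy of $\{1,\dots,N\}$. Draw independent uniform signs $s_\ell$, and set $\beta^*=\pm s_\ell\sigma/\sqrt N$ on clique $(\ell,\pm)$.

Fix two disjoint lists $P,P'$, each of $p=\lfloor N(N-1)/4\rfloor$ pairs from $\{1,\dots,N\}$. For each $\ell<r$, draw $t_\ell$ independently and uniformly from $\{1,\dots,p\}$. Let $\{i,j\}$ and $\{i',j'\}$ be the $t_\ell$th pairs of $P$ and $P'$. Link the two blocks as follows.

1. Delete $\{i,j\}$ in both cliques of block $\ell$, and $\{i',j'\}$ in both cliques of block $\ell+1$.
2. Between the cliques of these blocks that carry the same value of $\beta^*$, add the edges $ii'$ and $jj'$. They take the vacated positions in the adjacency lists.

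The graph is $(N-1)$-regular. It has exactly two components, and $\beta^*$ is constant on each. Hence $\mathcal R_\lambda\to2\sigma^2$.

Each query can be answered by at most one *probe* $(\ell,t)$. A probe reports whether $t_\ell=t$, and if so reveals $s_\ell$ and $s_{\ell+1}$. Each of the first $\lceil p/2\rceil$ distinct probes to a link finds it with conditional probability at most $2/p$. With $q$ queries, at most $2q/p$ links receive more probes than that. So on average at most $4q/p$ links are found, and at most $8q/p$ signs are revealed.

Given $y$ and all probe answers, an unrevealed sign $s_\ell$ has the same posterior as it has given $y$ alone. Its posterior variance $v_\ell\in[0,1]$ given $y$ depends on a single statistic distributed as $N(\sqrt2s_\ell,1)$. So $\mathbb Ev_\ell=c_0$ is a positive absolute constant. The average risk is therefore at least

$$2\sigma^2\,\mathbb E\sum_{\ell\text{ unrevealed}}v_\ell\ \ge\ 2\sigma^2(c_0r-8q/p).$$

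For $q\le c_0rp/16$ this is at least $c_0\sigma^2r$. Since $rp\ge m/5$ and $h\le3r$, the claim follows. ∎

### A.8 Proofs of the Corollaries

*Corollary 1.* Let $L^\circ$ be the Laplacian with the original weights, and put $S^\circ=(I+\lambda L^\circ)^{-1}$. Build $\tilde L$ from the same draws, with low-degree nodes replacing their draws by the expectation. Then $\mathbb EL^\circ=L$, and $L^\circ\succeq\tilde L/2$ because $W_u\ge\omega_{uv}$.

With $S'=(I+\lambda L/2)^{-1}$, inequality (4) at $\lambda/2$ gives $\mathbb ES^\circ\preceq S'+\delta_kS'(I-S')$. Comparing eigenvalues,

$$S'-S\preceq S(I-S),\qquad S'(I-S')\preceq2S(I-S).$$

Hence $\delta_k^\circ\le1+2\delta_k$. The proof of Theorem 2 uses only (3), so it applies to $L^\circ$. In Theorem 3(b), the bias bound is unchanged, and $S^\circ\preceq2\tilde S$ costs at most a factor of 4 in the variance. ∎

*Corollary 2.* The product Laplacians are $L\otimes I+I\otimes L_H$ and $\tilde L\otimes I+I\otimes L_H$. They differ by $Z\otimes I$, and the smoother of the second is at most $\tilde S\otimes I$. So the left side of (3) is at most $\delta_kL\otimes I$, which is at most $\delta_k$ times the Laplacian of $G\times H$. ∎
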